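# Approximate Credal Network Updating under Rare Evidence, with an Exponent That Is Optimal under Gap-ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

Credal networks are Bayesian networks whose local probabilities range over convex sets. We determine the cost of approximating their posterior bounds in terms of the imprecision of the model and the probability of the evidence. The local sets are separately specified by linear constraints, strong independence is assumed, and each local probability is either identically zero or has a positive lower bound. Let $D$ be the sum of the squared relative widths of the local probability intervals, and $\tau$ a lower bound on the probability of the evidence. A randomized algorithm attains additive error $\varepsilon$ with

$$(2/\tau)^{O(D/\varepsilon+D^2/\varepsilon^2)}$$

times polynomially many operations and Bayesian network inferences. The graph, the number of states and the number of extreme points are unrestricted. Under the randomized Gap Exponential Time Hypothesis (Gap-ETH), the exponent is optimal up to an absolute constant, for every $D>0$ and every sufficiently small $\varepsilon$. The algorithm extends to approximate decision making under maximality and E-admissibility.

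*Keywords:* Credal Networks, Updating, Approximation Schemes, Stochastic Gradients, Maximality, E-admissibility

## 1. Introduction

A credal network (Cozman, 2000) describes a family of Bayesian networks on a common graph by letting each conditional mass function vary in a convex set. Updating asks for the smallest and largest posterior probability in the family. The same problem arises in sensitivity analysis when all the parameters of a Bayesian network are perturbed together.

Exact updating is NP$^{\rm PP}$-hard (de Campos and Cozman, 2005), as is parameter tuning (Kwisthout and van der Gaag, 2008). It remains NP-hard on trees (Mauá et al., 2014). The main positive results restrict the structure of the model. They include an exact algorithm for binary polytrees (Fagiuoli and Zaffalon, 1998) and a fully polynomial approximation scheme when both the treewidth and the number of states are bounded (Mauá et al., 2012). Mauá and Cozman (2020) survey the area.

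For general models, Antonucci et al. (2015) introduced A-LP, a local search with random restarts. It works directly on the linear constraints of the local sets and accesses the graph only through Bayesian network inference. It returns inner approximations, while relaxations such as that of Wijk et al. (2022) return outer ones. Neither method achieves a prescribed accuracy in general. We ask what a prescribed accuracy costs an algorithm that, like A-LP, uses only local convex optimization and precise inference.

The main obstacle is the evidence. Sampling and conditioning give additive approximations for related multilinear problems, such as free games (Aaronson et al., 2014; Brandão and Harrow, 2013) and fixed-degree polynomial optimization (Bernasconi et al., 2026). A posterior, however, is a ratio of polynomials of unbounded degree, and its denominator is typically exponentially small in the number of observations. Approximating numerator and denominator additively by such methods would put a power of $1/\tau$ in the exponent of the running time.

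We show that the logarithm of $1/\tau$ suffices, and we find its coefficient. Suppose that no local probability can be both zero and positive. Let $D$ be the sum of the squared relative widths of the local intervals, let $N$ be the number of imprecise local sets, and put $\Delta:=D/\varepsilon+D^2/\varepsilon^2$. Up to polynomial factors, the results are as follows.

* Posterior bounds can be approximated within $\varepsilon$, with high probability, by $\exp(O(\Delta\min\{N,\ln(2/\tau)\}))$ Bayesian network inferences. Without any exact inference, expected time $(2/\tau)^{O(1+\Delta)}$ suffices on every graph (Th. 1). The same holds for approximate decisions (Th. 2).
* Under Gap-ETH, time $\tau^{-\Omega(\Delta)}$ is necessary for every fixed $D$ and small fixed $\varepsilon$, even where precise inference is easy (Th. 3). Both terms of $\Delta$ are therefore needed.
* For binary networks with intervals of width $N^{-a}$ inside $[1/4,3/4]$, where $0<a<1$, and arbitrary evidence, the cost is $\exp(\Theta(\min\{N,N^{2-2a}/\varepsilon\}))$. The lower bound again assumes Gap-ETH and small $\varepsilon$ (Cor. 1).

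The algorithm is a stochastic gradient ascent with restarts. We bound its chance of success by comparing it with a run that is steered towards an optimum. The central observation is that an inequality ties the information needed for steering to the progress that steering produces. A single potential function then bounds both the number of steps and the total information.

Sect. 2 fixes the notation. Sect. 3 presents the algorithm, Sect. 4 its use for decisions, and Sect. 5 the lower bounds. Sect. 6 concludes, and Appendix A contains all the proofs.

## 2. Bayesian and credal networks

### 2.1. Updating

Let $X_0,\dots,X_n$ be categorical variables on the nodes of an acyclic directed graph $\mathcal G$, and let $\Pi_i$ denote the parents of $X_i$. A *row* is a pair $(i,\pi_i)$, where $\pi_i$ is a configuration of $\Pi_i$. A Bayesian network gives each row a mass function and defines $P(\mathbf x)=\prod_iP(x_i|\pi_i)$.

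A credal network gives each row a nonempty polytope $K(X_i|\pi_i)$ of mass functions, described by rational linear constraints. A Bayesian network is *compatible* if each of its rows lies in the corresponding polytope. The *strong extension* is the convex hull of the compatible joint mass functions. For a state $x_0$ of $X_0$ and evidence $\mathbf x_E$, updating asks for

$$\overline P(x_0|\mathbf x_E):=\max_{P\text{ compatible}}P(x_0|\mathbf x_E)$$

and for the corresponding minimum $\underline P(x_0|\mathbf x_E)$. Throughout, $\tau$ is a given number with $0<\tau\le P(\mathbf x_E)$ for all compatible $P$. If it is positive, the product over the observed variables of the smallest local lower probability of the observed state will do.

The posterior of a mixture is a convex combination of the posteriors of its components. Hence the strong extension gives the same bounds as the compatible networks.

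### 2.2. Relative imprecision

Number the rows whose polytope is not a singleton as $j=1,\dots,N$, with $N\ge1$, and call them *imprecise*. Let $\ell_j(x)$ and $u_j(x)$ be the lower and upper probabilities of state $x$ in row $j$, and let $\Omega_j:=\{x:u_j(x)>0\}$.

We call the network *regular* if $\ell_j(x)>0$ for all $j$ and all $x\in\Omega_j$. Structural zeros and deterministic nodes are allowed. The *relative imprecision* of a regular network is

$$D:=\sum_{j=1}^N\sum_{x\in\Omega_j}\left(\frac{u_j(x)-\ell_j(x)}{\ell_j(x)}\right)^2. \tag{1}$$

It is computed by two linear programs per parameter. For example, the imprecise Dirichlet model (Walley, 1996) with hyperparameter $s$ and positive counts $n_{jx}$ has $D=s^2\sum_{j,x}n_{jx}^{-2}$. Chan and Darwiche (2002) showed that relative, rather than absolute, parameter changes control the sensitivity of posteriors. Prop. 2 below is a computational counterpart of their observation.

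We identify a compatible network, with imprecise rows $p_j$, with the vector

$$\theta_j(x):=p_j(x)/\ell_j(x).$$

These vectors form a product of polytopes $\Theta$. All their coordinates are at least one, and $\|\theta-\theta'\|^2\le D$ for $\theta,\theta'\in\Theta$. Norms are Euclidean unless marked otherwise, and $\mathrm{KL}$ denotes relative entropy with natural logarithms.

## 3. The A-SG algorithm

### 3.1. Estimating the gradient

*The idea.* The coefficients of the programs solved by A-LP are partial derivatives of the network polynomial, which are also the basic tool of multi-parameter sensitivity analysis (Chan and Darwiche, 2004). We replace them by a random estimate. Some rows are frozen at states drawn from a posterior, and we measure how the evidence shifts the others.

*The estimator.* Fix a gamble $g$ on $X_0$ with values in $[0,1]$, and put

$$F(\theta):=\sum_{x_0}g(x_0)P_\theta(x_0,\mathbf x_E).$$

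Assume $F>0$ on $\Theta$. Let $L\ge1$ be an integer such that

$$L\ge N\qquad\text{or}\qquad F\ge e^{-L}\text{ on }\Theta. \tag{2}$$

Put $\rho_j:=\frac12\sum_x\ell_j(x)$ and $q_j:=\ell_j/(2\rho_j)$, so that $q_j$ is a mass function. A *pattern* is a vector $y$ with $y_j\in\Omega_j\cup\{*\}$. Let $\mu_\theta$ be the product distribution on patterns with marginals

$$\mu_{\theta,j}(x):=\ell_j(x)\left(\theta_j(x)-\tfrac12\right),\qquad\mu_{\theta,j}(*):=\rho_j .$$

A pattern defines a Bayesian network on $\mathcal G$, which need not be compatible. Its row $j$ is $q_j$ if $y_j=*$, and the point mass at $y_j$ otherwise. The precise rows are unchanged. Let $f(y)\in[0,1]$ be the value of $\sum_{x_0}g(x_0)P(x_0,\mathbf x_E)$ in this network.

The joint mass function is affine in each row, and $\mu_{\theta,j}(x)+\rho_jq_j(x)=\ell_j(x)\theta_j(x)$. Therefore

$$F(\theta)=\sum_y\mu_\theta(y)f(y), \tag{3}$$

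and $\nu_\theta(y):=\mu_\theta(y)f(y)/F(\theta)$ is a distribution. Its support is $\{y:f(y)>0\}$ for every $\theta$. On this support define

$$v_j(y)(x):=\begin{cases}2q_j(x)\left(\dfrac{f(y^{j\to x})}{f(y)}-1\right)&\text{if }y_j=*,\\[2mm]0&\text{otherwise,}\end{cases} \tag{4}$$

where $y^{j\to x}$ is $y$ with its $j$-th entry replaced by $x$. Let $m(\theta)$ be the mean of the vector $v(y)$ under $\nu_\theta$.

**Lemma 1.** *In a regular network, the following hold for all $\theta,\theta'\in\Theta$.*

*(a) If $d$ is a difference of two points of $\Theta$, the derivative of $\ln F$ at $\theta$ in direction $d$ is $\langle m(\theta),d\rangle$.*

*(b) Under Eq. (2), $\mathbb E_{\nu_\theta}\|v\|^2\le8L$.*

*(c) $\mathrm{KL}(\nu_{\theta'}\|\nu_\theta)\le\langle m(\theta')-m(\theta),\theta'-\theta\rangle+8\|\theta'-\theta\|^2$.*

Part (b) explains the logarithmic dependence on the evidence. Its proof follows the entropic proof of Chang's inequality by Impagliazzo et al. (2014). Part (c) is the link between information and progress. If patterns typical of $\theta'$ are very unlikely under $\theta$, then the difference of the two mean estimates points towards $\theta'$.

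*Computation.* Each value of $f$ is a Bayesian network inference on $\mathcal G$. A pattern can be drawn from $\nu_\theta$ one entry at a time. Indeed, the probability of a prefix $(y_1,\dots,y_j)$ is $\prod_{h\le j}\mu_{\theta,h}(y_h)/F(\theta)$ times an inference in the network whose first $j$ imprecise rows follow the prefix and whose other rows follow $\theta$.

### 3.2. Searching for the optimum

*Ratio systems.* Updating and decision making both reduce to the following task. We are given finitely many triples $(g_a^+,g_a^-,\lambda_a)$, each consisting of two gambles as above and a positive rational. A point $\theta\in\Theta$ is an *$\varepsilon$-solution* if

$$(1+\varepsilon)F_a^+(\theta)\ge\lambda_aF_a^-(\theta)\quad\text{for all }a. \tag{5}$$

It is a *solution* if this holds with $\varepsilon=0$. Superscripts indicate the gamble to which the objects of Sect. 3.1 refer.

*Pseudocode.* Alg. 1 describes one run of A-SG (*approximation with stochastic gradients*).

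**Algorithm 1.** One run of A-SG.

1. Set $\eta:=\varepsilon/(512L)$, $\kappa:=\min\{1,\varepsilon/(64D)\}$ and $T:=\lceil8D/(\eta\varepsilon)\rceil$.
2. Let $c$ be any point of $\Theta$, found by linear programming.
3. Repeat $T$ times:
   * Let $\theta$ be the Euclidean projection of $c$ on $\Theta$.
   * If $\theta$ satisfies Eq. (5), return it. Otherwise take the two gambles of the first violated inequality.
   * Draw $y_1^+,y_2^+$ from $\nu^+_\theta$ and $y_1^-,y_2^-$ from $\nu^-_\theta$, independently.
   * Replace $c$ by $c+\eta w$, where
   $$w:=v^+(y_1^+)-v^-(y_1^-)+\kappa\sum_{\pm}\left[v^\pm(y_1^\pm)-v^\pm(y_2^\pm)\right]. \tag{6}$$
4. Report failure.

The update is dual averaging (Nesterov, 2009). The projection splits into one convex quadratic program per row, over the constraints of that row, and takes polynomial time (Kozlov et al., 1980). No extreme point is enumerated. The last term of Eq. (6) has mean zero. Its role is to let the analysis use Lemma 1(c).

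**Proposition 1.** *Let the network be regular, let $\varepsilon\in(0,1]$, and let Eq. (2) hold for all the gambles of a ratio system. If the system has a solution, one run of A-SG returns an $\varepsilon$-solution with probability at least $\frac14e^{-2B}$, where*

$$B:=\frac{256\,LD}{\varepsilon}\max\left\{1,\frac{64D}{\varepsilon}\right\}.$$

The bound holds from every starting point, whatever the local optima. Comparing a process with a controlled version of itself through relative entropy is a standard device in large deviations (Dupuis and Ellis, 1997). The work here lies in bounding the cost of the control.

### 3.3. Computational complexity of updating

Below, $\Delta:=D/\varepsilon+D^2/\varepsilon^2$, and "poly" is a fixed polynomial in the input size, $1/\varepsilon$ and $\ln(1/\zeta)$.

**Theorem 1.** *Given a regular credal network and $\varepsilon,\zeta\in(0,1)$, a randomized algorithm finds, with probability at least $1-\zeta$, a compatible network $P$ with*

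$$P(x_0|\mathbf x_E)\le\overline P(x_0|\mathbf x_E)\le P(x_0|\mathbf x_E)+\varepsilon .$$

*The analogous statement holds for the lower probability. The cost can be taken to be either*

*(i) $\exp\big(O(\Delta\min\{N,\ln(2/\tau)\})\big)\cdot\mathrm{poly}$ operations and exact Bayesian network inferences on $\mathcal G$; or*

*(ii) expected time $(2/\tau)^{O(1+\Delta)}\cdot\mathrm{poly}$, with no exact inference.*

*The implied constants are absolute.*

By (ii), if $D$ and $\varepsilon$ are fixed and $1/\tau$ is polynomially bounded, updating takes randomized polynomial time on every graph.

By (i), for fixed $\varepsilon$ and $D=O(N^{-1}\ln N)$, polynomially many inferences suffice however rare the evidence is. Posterior intervals can be wide in this regime. Take $N$ binary roots with intervals of width $1/N$ centered at $1/2$, and observe that they all agree. Then $D=O(1/N)$, while the posterior interval of each root has width at least $\tanh1>3/4$.

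A few rows that violate regularity can be handled by enumerating their extreme points. This multiplies the cost by the number of combinations.

## 4. Decision making with credal networks

A state $x_0$ is *maximal* (Walley, 1991) if, for every state $x_0'$, some $P$ in the strong extension satisfies

$$P(x_0|\mathbf x_E)\ge P(x_0'|\mathbf x_E). \tag{7}$$

It is *E-admissible* (Levi, 1980) if a single $P$ satisfies Eq. (7) for all $x_0'$. One may let this $P$ range over the strong extension or over the compatible networks only, and we treat both versions. A state is *$\varepsilon$-optimal* for one of these three criteria if it meets the definition after $\varepsilon$ is added to the left side of Eq. (7).

**Theorem 2.** *Consider a regular credal network and any of the three criteria. Within either bound of Th. 1, one can compute a set that, with probability at least $1-\zeta$, contains every optimal state and only $\varepsilon$-optimal states.*

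The procedures of Antonucci et al. (2015) can lose optimal states when the search stops at a local optimum. Here the probability of losing any is at most $\zeta$.

## 5. Lower bounds

### 5.1. Optimality of the exponent

We use the randomized form of Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017). It asserts that there are $c_0,\gamma_0>0$ with the following property. No bounded-error randomized algorithm running in time $O(2^{c_0m})$ distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment falsifies at least $\gamma_0m$ clauses.

**Theorem 3.** *Assume Gap-ETH. There are constants $c_1,\varepsilon_0>0$ such that the following holds for every fixed $D_0>0$ and $\varepsilon\in(0,\varepsilon_0]$. No bounded-error randomized algorithm approximates $\overline P(x_0|\mathbf x_E)$ within $\varepsilon$, on all regular networks with $D\le D_0$, in time*

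$$\tau^{-c_1(D_0/\varepsilon+D_0^2/\varepsilon^2)}$$

*times a polynomial in the input size.*

*This holds already for a family of binary networks with at most two parents per node and imprecision only at the roots, in which $P(x_0,\mathbf x_E)$ and $P(\mathbf x_E)$ are computable in polynomial time for every choice of mass functions at the imprecise roots.*

The last property covers all the inferences requested by A-SG. The hardness thus comes from the imprecision alone, and the bound matches Th. 1(i).

The two terms come from different mechanisms. For the linear term, the evidence forces many roots to agree, so that their biases add up. For the quadratic term, each observation pools many weak pairwise signals, in the spirit of the birthday repetition of Aaronson et al. (2014).

**Corollary 1.** *Fix $a\in(0,1)$ and $\varepsilon\in(0,\varepsilon_0]$. Consider binary networks whose $N$ imprecise rows are intervals of width at most $N^{-a}$ inside $[1/4,3/4]$, with any evidence of positive probability. Put $S:=\min\{N,N^{2-2a}/\varepsilon\}$. Updating within $\varepsilon$ can be done with $e^{O(S)}\cdot\mathrm{poly}$ operations and Bayesian network inferences. Under Gap-ETH it requires time $e^{\Omega(S)}$, even on a family where those inferences take polynomial time.*

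Thus polynomially many inferences suffice at width $1/N$, and enumeration of all the extreme points becomes essentially unavoidable at width $1/\sqrt N$.

### 5.2. Absolute widths and local search

Relative widths cannot be replaced by absolute ones in Eq. (1).

**Proposition 2.** *Under Gap-ETH there is a constant $\varepsilon>0$ for which updating within $\varepsilon$ requires time $2^{\Omega(N)}$ on networks of size polynomial in $N$, even if $\tau\ge N^{-4}$ and all the imprecise rows are binary with intervals of width $N^{-2}$.*

Nor does A-LP have the guarantee of Prop. 1.

**Proposition 3.** *For infinitely many $N$ there is a regular polytree of polynomial size, with $D\le33$ and no evidence, with the following property. A run of A-LP started at independent, uniformly random extreme points misses $\overline P(x_0)$ by more than $1/50$ with probability at least $1-2e^{-N/800}$.*

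On these networks A-LP needs exponentially many restarts. The number needed by A-SG does not depend on $N$.

## 6. Conclusions and outlooks

For regular credal networks, and given precise inference, approximate updating costs a power of the inverse probability of the evidence. Under Gap-ETH and for small $\varepsilon$, the order of the best exponent is $D/\varepsilon+D^2/\varepsilon^2$. A local method attains it while working directly on constraint-based specifications.

The results concern the worst case. Our constants are large, and we report no experiments. A-SG returns a compatible network, so A-LP can be applied afterwards to improve a posterior bound without losing the guarantee. The outer bounds hold only with high probability, and it remains open whether a deterministic algorithm can certify them at a similar cost.

## Appendix A. Proofs

**Proof of Lemma 1.** (a) For $x\in\Omega_j\cup\{*\}$, let $H_j(x)$ be the mean of $f(y^{j\to x})$ under $\mu_\theta$. By Eq. (3), the derivative of $\ln F$ in direction $d$ is

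$$\sum_{j}\sum_{x\in\Omega_j}\frac{\ell_j(x)H_j(x)}{F(\theta)}\,d_j(x)=\sum_{j}\sum_{x\in\Omega_j}\nu_\theta(y_j=x)\,\frac{d_j(x)}{\theta_j(x)-1/2}. \tag{A.1}$$

If $y_j=*$, then $f(y)=\sum_xq_j(x)f(y^{j\to x})$. So $f(y)=0$ forces $f(y^{j\to x})=0$ for all $x\in\Omega_j$. Using $2\rho_jq_j=\ell_j$, Eq. (4) now gives

$$m_j(\theta)(x)=\ell_j(x)\,\frac{H_j(x)-H_j(*)}{F(\theta)}.$$

Rows sum to one, so $\sum_x\ell_j(x)d_j(x)=0$. Hence $\langle m(\theta),d\rangle$ equals Eq. (A.1).

(b) Fix $y$ with $f(y)>0$. Let $q$ be the product of the $q_j$ over the starred entries. Let $\tilde q$ be the distribution on completions $z$ of $y$ that has density $f(z)/f(y)$ with respect to $q$. Its marginals satisfy $v_j(y)=2(\tilde q_j-q_j)$. In particular $\|v(y)\|^2\le8N$, which settles the case $L\ge N$.

A vector $h$ whose entries sum to zero satisfies $\|h\|^2\le\frac12\|h\|_1^2$. By Pinsker's inequality, and superadditivity of relative entropy with respect to a product measure,

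$$\|v(y)\|^2\le4\sum_{j:y_j=*}\mathrm{KL}(\tilde q_j\|q_j)\le4\,\mathrm{KL}(\tilde q\|q)\le4\ln\frac1{f(y)} .$$

Since $\mathbb E_{\nu_\theta}[1/f]\le1/F(\theta)$, Jensen's inequality gives

$$\mathbb E_{\nu_\theta}\|v\|^2\le4\ln\frac{1}{F(\theta)}. \tag{A.2}$$

This is at most $4L$ in the second case of Eq. (2).

(c) Put $d:=\theta'-\theta$. For a pair $(j,x)$ with $x\in\Omega_j$, abbreviate

$$b:=\theta_j(x)-\tfrac12,\quad b':=\theta'_j(x)-\tfrac12,\quad\alpha:=\nu_\theta(y_j=x),\quad\alpha':=\nu_{\theta'}(y_j=x).$$

Up to an additive constant, $\ln(\nu_{\theta'}(y)/\nu_\theta(y))$ is the sum of $\ln(b'/b)$ over the pairs with $y_j=x$. Therefore

$$\mathrm{KL}(\nu_{\theta'}\|\nu_\theta)+\mathrm{KL}(\nu_\theta\|\nu_{\theta'})=\sum_{j,x}(\alpha'-\alpha)\ln\frac{b'}b .$$

We have $d_j(x)/b'\le\ln(b'/b)\le d_j(x)/b$. As $b,b'\ge\frac12$, these two bounds differ by $d_j(x)^2/(bb')\le4d_j(x)^2$. Each summand is thus at most

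$$\alpha'\frac{d_j(x)}{b'}-\alpha\frac{d_j(x)}b+8d_j(x)^2 .$$

Sum over $(j,x)$, and apply Eq. (A.1) and part (a) at $\theta'$ and at $\theta$. ∎

**Proof of Prop. 1.** Fix a solution $\theta^*$.

*The steered run.* At a step with current point $\theta$, put $d:=\theta^*-\theta$ and

$$\bar\nu^\pm:=\int_0^1\nu^\pm_{\theta+sd}\,ds .$$

The steered run is Alg. 1 with $y_1^\pm$ drawn from $\bar\nu^\pm$ instead of $\nu_\theta^\pm$. Nothing else changes. Define the cost of the step as $C:=\sum_\pm\mathrm{KL}(\bar\nu^\pm\|\nu^\pm_\theta)$.

Let $\bar m^\pm$ be the mean of $v^\pm$ under $\bar\nu^\pm$. By Lemma 1(a),

$$\langle\bar m^\pm,d\rangle=\ln F^\pm(\theta^*)-\ln F^\pm(\theta).$$

The selected inequality is violated at $\theta$, and it holds with no tolerance at $\theta^*$. Hence

$$\langle\bar m^+-\bar m^-,d\rangle\ge\ln(1+\varepsilon)\ge\varepsilon/2. \tag{A.3}$$

For $s\in(0,1]$, Lemma 1(c) gives

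$$\mathrm{KL}(\nu^\pm_{\theta+sd}\|\nu^\pm_\theta)\le\tfrac1s\mathrm{KL}(\nu^\pm_{\theta+sd}\|\nu^\pm_\theta)\le\langle m^\pm(\theta+sd)-m^\pm(\theta),d\rangle+8D .$$

Integrating over $s$ and using convexity of relative entropy,

$$\sum_\pm\langle\bar m^\pm-m^\pm(\theta),d\rangle\ge C-16D. \tag{A.4}$$

Since $16\kappa D\le\varepsilon/4$, Eqs. (6), (A.3) and (A.4) show that in the steered run, conditionally on the past,

$$\mathbb E\langle w,d\rangle\ge\varepsilon/4+\kappa C .$$

The absolute values of the coefficients of the four vectors in $w$ sum to $2+2\kappa\le4$. Lemma 1(b) applies along the whole segment from $\theta$ to $\theta^*$. Thus $\mathbb E\|w\|^2\le128L$.

*The potential.* Let

$$\psi(c):=\max_{\theta\in\Theta}\left(\langle c,\theta\rangle-\tfrac12\|\theta\|^2\right),\qquad\Phi(c):=\psi(c)-\langle c,\theta^*\rangle+\tfrac12\|\theta^*\|^2 .$$

Then $\Phi\ge0$. Initially $c\in\Theta$, so $\Phi(c)=\frac12\|c-\theta^*\|^2\le D/2$. The gradient of $\psi$ is the projection on $\Theta$, which is 1-Lipschitz. Consequently

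$$\Phi(c+\eta w)\le\Phi(c)-\eta\langle w,d\rangle+\tfrac12\eta^2\|w\|^2 .$$

Because $64\eta L=\varepsilon/8$, each update decreases $\Phi$ by at least $\eta(\varepsilon/8+\kappa C)$ in conditional expectation. Let $U\le T$ be the number of updates performed, and $C_1,\dots,C_U$ their costs. Summing over the steps,

$$\frac\varepsilon8\,\mathbb E U+\kappa\,\mathbb E\sum_{t\le U}C_t\le\frac D{2\eta}. \tag{A.5}$$

*Change of measure.* The run fails exactly when $U=T$. By Eq. (A.5), Markov's inequality and the choice of $T$, the steered run succeeds with some probability $p'\ge1/2$.

By the chain rule, the relative entropy of the law of the steered run with respect to that of the actual run is $\mathbb E\sum_{t\le U}C_t$. By Eq. (A.5), this is at most $D/(2\eta\kappa)=B$. If $p$ is the success probability of the actual run, the data processing inequality gives

$$B\ge p'\ln\frac{p'}p+(1-p')\ln\frac{1-p'}{1-p}\ge\frac12\ln\frac1p-\ln2 .$$

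Hence $p\ge\frac14e^{-2B}$. ∎

**Proof of Th. 1.** We first build a solver for ratio systems whose gambles take values in $[1/2,1]$, so that every $F\ge\tau/2$. With probability at least $1-\zeta$, the solver will return an $\varepsilon$-solution if a solution exists, and will return nothing other than an $\varepsilon$-solution.

*Version (i).* Take $L:=\min\{N,\lceil\ln(2/\tau)\rceil\}$, so that $B=O(L\Delta)$. Perform $\lceil4e^{2B}\ln(1/\zeta)\rceil$ independent runs and apply Prop. 1. Each run has $T=O(1+B/\varepsilon)$ steps.

The vectors $v(y)$ do not depend on $\theta$. So the increments of $c$ have polynomial bit length, and $c$ and $\theta$ have bit length polynomial in $T$ and the input size. By Sects. 3.1 and 3.2, the total cost is $e^{O(B)}\cdot\mathrm{poly}$.

*Version (ii).* Take $L:=\lceil\ln(2/\tau)\rceil$. To sample $\nu_\theta$, draw $y$ from $\mu_\theta$ and complete its stars from the $q_j$. Then simulate the network defined by the completed pattern. If the evidence occurs, accept with probability $g(X_0)$, and otherwise reject. The expected number of trials is $1/F(\theta)\le e^L$.

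With $y$ held fixed, the same procedure samples the distribution $\tilde q$ from the proof of Lemma 1(b). Draw $N$ fresh samples, and replace each $\tilde q_j$ in $v_j(y)=2(\tilde q_j-q_j)$ by its empirical version. Averaged over $y\sim\nu_\theta$, this takes $N\,\mathbb E[1/f(y)]\le Ne^L$ trials. Given $y$, the resulting estimate of $v(y)$ is unbiased and has mean squared error at most $4$. By Eq. (A.2), its second moment is at most $4L+4\le8L$, also in the steered run.

In the stopping test, estimate each ratio $F_a^+/(\lambda_aF_a^-)$ within a factor $1+\varepsilon$. By the Chernoff bound, $O(e^L\varepsilon^{-2}\ln(1/\zeta'))$ simulations achieve this with failure probability $\zeta'$. Stop if all the estimates are at least $(1+\varepsilon)^{-2}$. Otherwise select an inequality whose estimate is smaller. When the estimates are accurate, the selected inequality violates Eq. (5), and any returned point is a $7\varepsilon$-solution.

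Consider the idealized algorithm in which inaccurate ratio estimates are replaced by the true values. The proof of Prop. 1 applies to it. Indeed, the additional randomness has the same conditional law in the steered and actual runs, so it adds no relative entropy. Choose $\zeta'$ so that, with probability at least $1-\zeta$, no estimate in any run is inaccurate. Then $\ln(1/\zeta')\le O(B)+\mathrm{poly}$. After rescaling $\varepsilon$ and $\zeta$ by constants, we have a solver with expected time $e^{O(L+B)}\cdot\mathrm{poly}$.

*Updating.* Let $g^+:=(1+\mathbb 1_{x_0})/2$ and $g^-:=1$. For every multiple $\xi$ of $\varepsilon/2$ in $[0,1]$, call the solver with $\lambda:=(1+\xi)/2$ and tolerance $\varepsilon/4$, dividing $\zeta$ among the calls.

A solution exists if $\xi\le\overline P(x_0|\mathbf x_E)$. Any $(\varepsilon/4)$-solution has $P(x_0|\mathbf x_E)\ge\xi-\varepsilon/2$. The network returned for the largest successful $\xi$ is therefore as claimed. For the lower probability, use the indicator of the complement of $x_0$. ∎

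**Proof of Th. 2.** We use the solver above, dividing $\zeta$ among polynomially many calls. Eq. (7) is the inequality of a ratio system with

$$g^+=(1+\mathbb 1_{x_0})/2,\qquad g^-=(1+\mathbb 1_{x_0'})/2,\qquad\lambda=1.$$

An $\varepsilon$-solution satisfies Eq. (7) up to $2\varepsilon$.

If a mixture satisfies one such inequality, so does one of its components. For maximality, we therefore make one call for each $x_0'$ and keep $x_0$ if all the calls succeed. For E-admissibility over compatible networks, we make one call with all the inequalities.

For E-admissibility over the strong extension, we use multiplicative weights (Arora et al., 2012). Against any adaptively chosen payoff vectors with entries in $[-1,1]$, this rule produces mass functions $\omega_t$ on $\Omega_{X_0}$. After $O(\varepsilon^{-2}\ln|\Omega_{X_0}|)$ rounds, their average payoff is at least that of the best single state minus $\varepsilon$.

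In round $t$, call the solver with $g^+$ and $\lambda$ as above and $g^-:=(1+\omega_t)/2$. If $x_0$ is E-admissible, some component of a witnessing mixture is a solution. So we discard $x_0$ if a call fails. Otherwise let $P_t$ be the returned network, and use as payoffs estimates within $\varepsilon$ of

$$P_t(\cdot\,|\mathbf x_E)-P_t(x_0|\mathbf x_E).$$

The true payoff of $\omega_t$ is at most $2\varepsilon$. If all the calls succeed, the average of the posteriors therefore satisfies Eq. (7) up to $5\varepsilon$ for every $x_0'$. This average is the posterior of the mixture of the $P_t$ with weights proportional to $1/P_t(\mathbf x_E)$. Replacing $\varepsilon$ by $\varepsilon/5$ completes the proof. ∎

**Proof of Th. 3.**

*A quadratic gap problem.* By the linear-size, gap-preserving reduction of Papadimitriou and Yannakakis (1991), we may assume that each variable occurs in boundedly many clauses. Let a clause have literal values $l_1,l_2,l_3\in\{0,1\}$, with absent literals set to zero, and let $s$ be their sum. A standard quadratization expresses its truth value as

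$$\max_{h\in\{0,1\}}\left[s-l_1l_2-l_1l_3-l_2l_3+h(s-2)\right].$$

Give each clause its own variable $h$, sum over the clauses, pass to $\pm1$ variables and drop the constant term. This gives a multilinear polynomial

$$Q(\sigma)=\sum_Ia_I\prod_{u\in I}\sigma_u,$$

where the sets $I$ have one or two elements and may repeat, and the $a_I\in[-1,1]$ are multiples of $1/4$.

After adding unused variables, $Q$ has $M=\Theta(m)$ variables and at most $M$ terms. Each variable occurs in boundedly many terms. For a known $b=O(M)$ and a constant $\gamma>0$, distinguishing

$$\max Q\ge b\qquad\text{from}\qquad\max Q\le b-\gamma M \tag{A.6}$$

requires time $2^{\Omega(M)}$. By multilinearity, the maximum may be taken over $[-1,1]^M$.

By greedy coloring, split the terms into a constant number $\chi$ of *classes*, with $\chi$ a power of two, so that terms in a class share no variable.

*The network.* The parameters are an integer $k\ge1$, a power of two $r\ge1$ with $r^2\le M$, and a rational $\delta>0$ with $k\delta\le1/2$.

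For each variable $u$, create $k$ roots with values $\pm1$ and mean in $[-\delta,\delta]$. Add $k-1$ observed deterministic nodes reporting that these roots agree, and call their common value $Z_u$. Given these observations, the $Z_u$ are independent. Their means are $\beta\sigma_u$, where $\sigma$ ranges over all of $[-1,1]^M$ as the compatible network varies, and

$$\beta:=\tanh(k\operatorname{artanh}\delta)\in[k\delta/2,\,k\delta].$$

The number $\beta$ is rational.

For a term with $I=\{u,u'\}$, put $Y_I:=a_IZ_uZ_{u'}$. For $I=\{u\}$, use the same formula with a fresh precise $\pm1$ root of mean $\beta$ in place of $Z_{u'}$. In both cases $Y_I$ has mean $\beta^2a_I\prod_{u\in I}\sigma_u$.

Split each class into $G:=\lceil M/r^2\rceil$ groups, possibly empty, of at most $r^2$ terms. For a group $J$, let

$$W_J:=\tfrac12\operatorname{Im}\prod_{I\in J}\left(1+\mathrm iY_I/r\right),\qquad\text{so that}\qquad|W_J|\le\tfrac12(1+r^{-2})^{r^2/2}<\tfrac56 .$$

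Let $X_0$ be a uniform $\pm1$ root, and let further uniform roots select a class. Add $G$ binary nodes, all observed to be one. The $h$-th of them equals one with probability $(1+X_0W_J)/2$, where $J$ is the $h$-th group of the selected class.

These probabilities are dyadic and computable in polynomial time. Each node can therefore be realized exactly by a polynomial-size Boolean circuit of fan-in two with its own fair coins. The resulting network is binary and has at most two parents per node.

*The posterior.* Put $t:=M\beta^2/r$ and assume $t\le1$. Condition on the agreements, on $X_0=\pm1$, and on a class, whose terms sum to $Q'$, say. The $Y_I$ of this class are independent. So the $G$ remaining observations have probability

$$2^{-G}\prod_J(1\pm\mathbb EW_J),\qquad\text{where}\qquad\mathbb EW_J=\tfrac12\operatorname{Im}\prod_{I\in J}(1+\mathrm i\,\mathbb EY_I/r).$$

These formulas hold for arbitrary mass functions at the imprecise roots, unless the agreements have probability zero. They prove the claim about polynomial-time inference.

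For complex numbers with $\sum|z_h|\le1$ we have $|\prod(1+z_h)-1-\sum z_h|\le(\sum|z_h|)^2$. Applying this to both products shows that the probability above is

$$2^{-G}\left(1\pm\frac{\beta^2Q'(\sigma)}{2r}+O(t^2)\right).$$

Averaging over the classes and applying Bayes' rule,

$$P(X_0=1|\mathbf x_E)=\frac12+\frac{t\,Q(\sigma)}{4\chi M}+O(t^2), \tag{A.7}$$

with an absolute implied constant.

Let $A:=17\chi/\gamma$, and choose a power of two $\delta$ with

$$4A\varepsilon r/M\le k^2\delta^2\le16A\varepsilon r/M. \tag{A.8}$$

If $\varepsilon_0$ is a small enough constant, then $k\delta\le1/2$ and $A\varepsilon\le t\le16A\varepsilon\le1$. Moreover, by Eq. (A.7), the upper posteriors in the two cases of Eq. (A.6) lie on opposite sides of a known interval of length $\gamma t/(8\chi)>2\varepsilon$. An $\varepsilon$-approximation therefore decides Eq. (A.6).

*The parameters.* Each of the $2Mk$ imprecise probabilities has relative width $2\delta/(1-\delta)\le4\delta$. Hence

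$$D\le32Mk\delta^2\le A'\varepsilon r/k,\qquad A':=512A.$$

Each agreement has conditional probability at least $1/4$, and each of the other observations at least $1/12$. We may thus take

$$\ln(1/\tau)=O\big(M(k-1)+M/r^2\big).$$

Let $\xi:=D_0/\varepsilon$ and let $M$ be large. There are two cases.

* If $\xi\ge A'$, take $k=1$ and let $r$ be the largest power of two not exceeding $\xi/A'$. Then $\ln(1/\tau)=O(M/\xi^2)$.
* If $\xi<A'$, take $r=1$ and $k=\lceil A'/\xi\rceil$. Then $\ln(1/\tau)=O(M/\xi)$.

In both cases $D\le D_0$ and $(\xi+\xi^2)\ln(1/\tau)=O(M)$, with a constant independent of $D_0$ and $\varepsilon$. The network has size polynomial in $M$. For small enough $c_1$, an algorithm as in the statement would contradict the $2^{\Omega(M)}$ bound. ∎

**Proof of Cor. 1.** Here $D\le32N^{1-2a}$. If $S=N$, enumerate the $2^N$ choices of extreme points. Otherwise $D/\varepsilon\le32$, so $N\Delta=O(S)$ and Th. 1(i) applies.

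For the lower bound, use the preceding network with $r=1$, so that $N=Mk$. Take the least $k$ for which $N^{2-2a}\ge16A\varepsilon M$. This $k$ is polynomial in $M$. By Eq. (A.8), the intervals have width $\delta\le N^{-a}$, and they lie in $[1/4,3/4]$.

If $k=1$, then $M=N$. If $k\ge2$, minimality gives $(N/2)^{2-2a}<16A\varepsilon M$. In both cases $M=\Omega(S)$. ∎

**Proof of Prop. 2.** Take $Q$ from Eq. (A.6) and set $N=M$. Give each variable $u$ a binary root that equals one with probability $p_u/N^2$, where $p_u\in[1,2]$. Substituting $\sigma_u=2p_u-3$, write

$$Q(\sigma)-b+\gamma M/2=C\sum_{h=1}^{M'}c_h\prod_{u\in I_h}p_u,$$

with $C$ a constant, $M'=O(M)$, $|c_h|\le1$ and $|I_h|\le2$.

Select $h$ uniformly, and let $X_0=1$ with probability $(1+c_h)/2$. The evidence states that all the roots in $I_h$ equal one, and that so do $2-|I_h|$ further precise coins of probability $N^{-2}$. A polynomial-size circuit checks this. Then $N^{-4}\le P(\mathbf x_E)\le4N^{-4}$, and

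$$P(X_0=1|\mathbf x_E)-\frac12=\frac{Q(\sigma)-b+\gamma M/2}{2CM'N^4P(\mathbf x_E)} .$$

The maximum of this expression is at least $\gamma M/(16CM')$ in the first case of Eq. (A.6), and at most its negative in the second. ∎

**Proof of Prop. 3.** Let $N=r^2$ be large. Take $N$ roots $Z_u\in\{\pm1\}$ with means $2\sigma_u/r$, where $\sigma_u\in[-1,1]$. Then $D=32/(1-2/r)^2\le33$. Set

$$P(X_0=1|z):=\frac12+\frac1{32}\operatorname{Im}\left[\prod_u\left(1+\frac{\mathrm iz_u}r\right)-\prod_u\left(1+\frac{2\mathrm iz_u}r\right)\right].$$

The two products have modulus at most $e^{1/2}$ and $e^2$, so this is a probability. It depends only on $\sum_uz_u$, so a chain of partial sums realizes it in a polytree of polynomial size.

Put $\xi:=\frac2N\sum_u\sigma_u\in[-2,2]$. By independence, uniformly in $\sigma$,

$$P(X_0=1)=\tfrac12+\tfrac1{32}\varphi(\xi)+O(1/N),\qquad\varphi(\xi):=\sin\xi-\sin2\xi .$$

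By Hoeffding's inequality, the initial point has $|\xi|\le0.1$ except with probability $2e^{-N/800}$. At such a point $\varphi(\xi)\ge-0.1$.

A step of A-LP changes one root, and so changes $\xi$ by at most $4/N$. It never decreases the objective. Since $\varphi(1/2)<-0.3$, for large $N$ the run stays in $[-2,1/2]$, where $\varphi\le1$. But $\varphi(2)>1.65$. The error is thus at least $0.65/32-O(1/N)$, which exceeds $1/50$ for large $N$. ∎
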